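\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Delivery Load of Three-User Networks with Heterogeneous Cache Sizes and at Least Six Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimum worst-case delivery load of a three-user caching system with arbitrary cache sizes and $N\ge 6$ files, with no restriction on placement or delivery. It is the maximum of five affine functions of the cache sizes. For $N=4$ and $N=5$, we identify exactly the cache sizes for which the same formula is optimal, and show that a smaller load is achievable for all others. The result corrects the three-user theorem of Ibrahim, Zewail and Yener and supplies a matching converse. For $K$ users and $N>K$ files, we prove that their small-memory scheme is optimal throughout its memory region if and only if $N\ge K(K+1)/2$. We also give an explicit linear scheme that lowers their load in part of that region for three users and four files.
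\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, a server fills the users' memories in a \emph{placement phase}, before the requests are known, and serves all requests by one broadcast in a \emph{delivery phase}. The basic question is how small the delivery load can be for given cache sizes. Devices rarely have equal memories, and unequal cache sizes have been considered in \cite{YG,IZYopt,Cao,IZY}, among others.

The answer depends on what a cache may hold. With \emph{uncoded placement}, the users store plain pieces of the files, and the three-user trade-off is known for all cache sizes \cite{IZYopt}. With \emph{coded placement}, a cache may be any function of the library. A converse must then apply to all such functions, and few exact results are available.

For equal cache sizes, coded placement reduces the load when there are no more files than users \cite{TC,GV}, and linear placement for three users is studied in \cite{CX,MT}. The scheme of \cite{MN} is optimal for three users with $N\ge6$ files, and for $K$ users with small caches and $N\ge K(K+1)/2$ \cite{YMA,Tian}. For unequal cache sizes, the two-user problem is solved in \cite{YG,Cao}. The work closest to ours is that of Ibrahim, Zewail and Yener \cite{IZY}. They proposed coded placement schemes for three users and for $K$ users with small caches, in which a user with a large cache decodes it from signals meant for other users. They did not give a converse for these schemes.

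In this work, we characterize the three-user trade-off for all cache sizes when $N\ge6$. For $N\in\{4,5\}$, we characterize it outside an explicit small-memory set. Inside that set we beat the load of \cite{IZY} and give a lower bound, but we do not find the optimal load. To our knowledge, this is the first complete characterization under unrestricted placement for more than two users with unequal caches. Our converse also shows that the three-user formula of \cite{IZY} is not achievable for some cache sizes, because one linear piece is missing and another needs a correction. Finally, for $N>K$, we decide at every point strictly inside the $K$-user small-memory region of \cite{IZY} whether their scheme is optimal.

\textit{Notation:} We write $[K]=\{1,\dots,K\}$, $(x)^+=\max\{x,0\}$, $W^k=(W_1,\dots,W_k)$, $Z^k=(Z_1,\dots,Z_k)$ and $Z_{\mathcal S}=(Z_k)_{k\in\mathcal S}$. Logarithms are binary, and $\oplus$ is bitwise addition.

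\section{System Model}\label{sec:model}
A server holds $N$ independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each, and reaches $K$ users over an error-free shared link. User $k$ stores a function $Z_k$ of the library with at most $M_kF$ bits, where $0=M_0\le M_1\le\dots\le M_K\le N$. We put $m_k=M_k/N$. For a demand $\bm d\in[N]^K$, the server broadcasts a function $X_{\bm d}$ of the library with at most $RF$ bits, and user $k$ estimates $W_{d_k}$ from $(X_{\bm d},Z_k)$.

The load $R$ is achievable if the largest error probability over all users and demands can be made to vanish as $F\to\infty$. The infimum of the achievable loads is $R^*$. Splitting the files and running different schemes on the parts, called memory sharing, achieves convex combinations of points $(M_1,\dots,M_K;R)$. We ignore rounding, whose effect vanishes with $F$.

As in \cite{IZY}, $\sigma_j$ maps $N$ subfiles to the $N-j$ parities of a systematic $(2N-j,N)$ maximum distance separable (MDS) code. These parities and any $j$ of the subfiles determine all $N$ subfiles.

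For the converse proofs we symmetrize over the files, following \cite{Tian,YMA}. Take a sequence of schemes with load $R$ and vanishing error. A permutation $\pi$ of $[N]$ sends $W_n$ to $W_{\pi(n)}$, sends $X_{\bm d}$ to $X_{\pi\circ\bm d}$, and fixes each $Z_k$. Average each joint entropy over all $\pi$, divide by $F$, and pass to a subsequence along which these finitely many bounded numbers converge.

In Sections \ref{sec:conv3} and \ref{sec:convK}, $H$ and $I$ refer to this limit. It obeys all Shannon inequalities and is invariant under relabeling the files. The files are independent with $H(W_n)=1$, and $H(Z_k)\le M_k$ and $H(X_{\bm d})\le R$. By Fano's inequality, $H(W_{d_k}|X_{\bm d},Z_k)=0$. Moreover, for every set of users $\mathcal S$ and every $k\in[N]$,
\begin{equation}\label{eq:avg}
I(W_k;Z_{\mathcal S}|W^{k-1})\le \frac{H(Z_{\mathcal S}|W^{k-1})}{N-k+1}.
\end{equation}
Indeed, independence of the files gives $H(Z_{\mathcal S}|W^{k-1})\ge\sum_{n=k}^N I(W_n;Z_{\mathcal S}|W^{k-1})$, and the terms of the sum are equal by symmetry.

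\section{Results}
We begin with three users. Define
\begin{align*}
\ell_1&=3-3m_1-2m_2-m_3-\frac{3(m_2-m_1)}{N-1}-\frac{2(m_3-m_2)}{N-2},\\
\ell_2&=2-2m_1-m_2-\frac{m_2-m_1}{N-1},\\
\ell_3&=1-m_1,\\
\ell_4&=\frac{5-3m_1-2m_2-m_3}{3}-\frac{m_3-m_2}{3(N-1)},\\
\ell_5&=2-2m_1-m_2-\frac{m_3-m_2}{N-1}+\frac{3m_1-1}{N}.
\end{align*}

\begin{theorem}\label{thm:three}
For $K=3$, $N\ge6$ and all $m_1\le m_2\le m_3$,
\begin{equation}\label{eq:main}
R^*=\max\{\ell_1,\ell_2,\ell_3,\ell_4,\ell_5\}.
\end{equation}
For $N\in\{4,5\}$, equation \eqref{eq:main} holds if and only if $m_1=0$ or $\ell_1\le\ell_2$. For these $N$ and all other cache sizes, the maximum equals $\ell_1$ and
\begin{equation}\label{eq:gap}
\ell_1-\frac{(6-N)m_1}{N-1}\le R^*<\ell_1 .
\end{equation}
\end{theorem}
\begin{proof}
Section \ref{sec:three} achieves the maximum by sharing among nine simple schemes and proves the matching bounds. The statements about $\ell_1$ follow from Theorem \ref{thm:K}.
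\end{proof}

\begin{remark}\label{rem:corr}
Theorem 1 of \cite{IZY} states that $\max\{\ell_1,\ell_2,\ell_3,\ell_4'\}$ is achievable, where $\ell_4'$ is $\ell_4$ with $m_2-m_1$ in place of $m_3-m_2$ in the last fraction. (We take this term from Region II of the proof in \cite{IZY}, since the display in the theorem has sign misprints.) The placement given there suggests that $\ell_4$ was intended. Neither reading is achievable everywhere. At $\bm m=(\frac14,\frac12,\frac12)$ both give $1-\frac{1}{4(N-1)}$, whereas $R^*=\ell_5=1-\frac1{4N}$ for every $N\ge4$. The term $\ell_5$ is therefore necessary.
\end{remark}

The next theorem concerns $K\ge2$ users and $N\ge K+1$ files. For $k\in[K]$, let
\[
\theta_k=\frac{(K-k+1)(K-k+2)}{2(N-k+1)},\qquad
w_k=\frac{(K-k+1)(M_k-M_{k-1})}{N-k+1},
\]
and put $\theta_{K+1}=0$ and $w_0=1-\sum_{k=1}^Kw_k$. Theorem 2 of \cite{IZY}, written in these terms, says that the load
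\[
R_K=K-\sum_{k=1}^K\theta_k(M_k-M_{k-1})
\]
is achievable in the \emph{small-memory region} $w_0\ge0$.

\begin{theorem}\label{thm:K}
Let $K\ge2$ and $N\ge K+1$. For all cache sizes and every $i\in[K]$ with $M_{i-1}=0$ and $\theta_{i+1}\le1$,
\begin{equation}\label{eq:Kbound}
R^*\ge R_K-\frac{(\theta_i-1)^+M_i}{N-i}.
\end{equation}
Further, suppose that $M_{i-1}=0<M_i$.
\begin{itemize}
\item[(a)] If $\theta_i\le1$ and $w_0\ge0$, then $R^*=R_K$.
\item[(b)] If $\theta_i>1$ and $w_0>0$, then $R^*<R_K$.
\end{itemize}
In particular, $R^*=R_K$ on the whole small-memory region if and only if $N\ge K(K+1)/2$.
\end{theorem}
\begin{proof}
The converse and the scheme for part (b) are given in Section \ref{sec:K}.
\end{proof}

For equal caches, part (a) reduces to \cite[Remark 5]{YMA}. For $K=2$, the bound \eqref{eq:Kbound} with $i=1$ is the converse of \cite{Cao}. Part (b) shows that the condition $\theta_i\le1$ in (a) is needed. Its scheme is nonlinear, uses very long files, and has a very small gain. For four files, a linear scheme has a visible gain.

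\begin{theorem}\label{thm:four}
For $K=3$, $N=4$ and $\ell_1\ge\ell_2$, the load
\[
\ell_1-\min\Big\{\frac{2m_1}{5},\ \frac{2(\ell_1-\ell_2)}{9}\Big\}
\]
is achievable with linear placement and delivery. In particular, $M_1=M_2=M_3=5/6$ supports the load $5/3$, while $\ell_1=7/4$.
\end{theorem}
\begin{proof}
The scheme is described in Section \ref{sec:four}.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}
Throughout this section, $K=3$ and $N\ge4$. In the coordinates
\[
x=\frac{M_1}{N},\qquad y=\frac{M_2-M_1}{N-1},\qquad z=\frac{M_3-M_2}{N-1},
\]
the five functions are
\begin{gather*}
\ell_1=3-6x-3y-\frac{N-1}{N-2}z,\qquad \ell_2=2-3x-y,\qquad \ell_3=1-x,\\
\ell_4=\frac53-2x-\frac{N-1}{N}y-\frac z3,\qquad \ell_5=\ell_2+\frac{3x+y-z-1}{N}.
\end{gather*}
We will use the identities
\begin{equation}\label{eq:diff}
\ell_1-\ell_2=1-3x-2y-\frac{N-1}{N-2}z,\qquad
\ell_4-\ell_5=\frac{N-3}{3N}(3x-z-1).
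\end{equation}

\subsection{Placement and Delivery Phases}
We need the following nine points. The last column lists indices $j$ for which the load equals $\ell_j$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|l}
 & $(M_1,M_2,M_3)$ & $(x,y,z)$ & Load & $j$\\ \hline
$P_0$ & $(0,0,0)$ & $(0,0,0)$ & $3$ & $1$\\
$P_1$ & $(\frac N3,\frac N3,\frac N3)$ & $(\frac13,0,0)$ & $1$ & $1,2,4,5$\\
$P_2$ & $(0,\frac{N-1}2,\frac{N-1}2)$ & $(0,\frac12,0)$ & $\frac32$ & $1,2$\\
$P_3$ & $(0,0,N-2)$ & $(0,0,\frac{N-2}{N-1})$ & $2$ & $1,2$\\
$P_4$ & $(0,N-1,N-1)$ & $(0,1,0)$ & $1$ & $2,3,5$\\
$P_5$ & $(\frac N2,\frac N2,N-\frac12)$ & $(\frac12,0,\frac12)$ & $\frac12$ & $2,3,4,5$\\
$P_6$ & $(\frac N3,\frac{2N}3,\frac{2N}3)$ & $(\frac13,\frac{N}{3(N-1)},0)$ & $\frac23$ & $3,4,5$\\
$P_7$ & $(\frac{2N}3,\frac{2N}3,\frac{2N}3)$ & $(\frac23,0,0)$ & $\frac13$ & $3,4$\\
$P_8$ & $(N,N,N)$ & $(1,0,0)$ & $0$ & $3$
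\end{tabular}
\end{center}
The points $P_0,P_1,P_7,P_8$ are those of \cite{MN}, and $P_2,P_3$ are the layers described in Section \ref{sec:layers}. The other three also occur as components of the schemes in \cite{IZY}. They work as follows, for every demand.
\begin{itemize}
\item $P_4$: Users 2 and 3 store $\sigma_1$ of the files. The server sends $W_{d_1}$.
\item $P_5$: Split $W_n$ into halves $W_{n,1},W_{n,2}$. Users 1 and 3 store all first halves, and user 2 stores all second halves. User 3 also stores $\sigma_1$ of the second halves. The server sends $W_{d_2,1}\oplus W_{d_1,2}$. User 3 extracts $W_{d_1,2}$ and then knows the whole library.
\item $P_6$: Split $W_n$ into thirds $W_{n,1},W_{n,2},W_{n,3}$. User 1 stores all first thirds, and users 2 and 3 store the other two thirds. The server sends $W_{d_2,1}\oplus W_{d_1,2}$ and $W_{d_3,1}\oplus W_{d_1,3}$.
\end{itemize}

\subsection{Achievability}\label{sec:ach3}
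We distinguish cases according to which $\ell_j$ is largest. In each case, the listed weights are nonnegative and sum to one, and all points used have load $\ell_j$. The weights reproduce $(x,y,z)$ unless we say otherwise.

\subsubsection{$\ell_1$ is largest} Give $P_0,P_1,P_2,P_3$ the weights
\[
\ell_1-\ell_2,\qquad 3x,\qquad 2y,\qquad \frac{N-1}{N-2}z.
\]
These weights are valid whenever $\ell_1\ge\ell_2$.

\subsubsection{$\ell_2$ is largest} The following mixtures have coordinates $(x,y,z')$ with $z'\le z$. This suffices, because user 3 may leave memory unused and $\ell_2$ does not depend on $z$.
\begin{itemize}
\item If $3x+2y\le1$, give $P_1,P_2,P_3$ the weights $3x$, $2y$, $1-3x-2y$. Then $z'=\frac{N-2}{N-1}(1-3x-2y)\le z$, since $\ell_2\ge\ell_1$.
\item If $3x+y\le1\le3x+2y$, give $P_1,P_2,P_4$ the weights $3x$, $2(1-3x-y)$, $3x+2y-1$. Then $z'=0$.
\item If $3x+y\ge1$, give $P_1,P_4,P_5$ the weights $3(\ell_2-\ell_3)$, $y$, $2(3x+y-1)$. Then $z'=3x+y-1\le z$, since $\ell_2\ge\ell_5$.
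\end{itemize}

\subsubsection{$\ell_4$ is largest} Give $P_1,P_5,P_6,P_7$ the weights
\[
3(\ell_4-\ell_3),\qquad 2z,\qquad \frac{3(N-1)}{N}y,\qquad 3x-z-1.
\]
The last weight is nonnegative by \eqref{eq:diff}.

\subsubsection{$\ell_5$ is largest} Give $P_1,P_4,P_5,P_6$ the weights
\[
3(\ell_5-\ell_3),\qquad 1+z-3x,\qquad 2z,\qquad 3(N-1)(\ell_5-\ell_2).
\]
The second weight is nonnegative by \eqref{eq:diff}.

\subsubsection{$\ell_3$ is largest} Replace $(y,z)$ by $(ty,tz)$ with $t\in[0,1]$. This enlarges no cache and leaves $\ell_3$ unchanged. If $\max_{j\ne3}\ell_j=\ell_3$ for some $t$, one of the previous cases achieves $\ell_3$. Otherwise, continuity gives $\ell_4<\ell_3$ at $t=0$. Then $x>2/3$, and we share between $P_7$ and $P_8$.

\subsection{Converse}\label{sec:conv3}
We prove $R\ge\ell_j$ for $j=2,3,4,5$. As in \cite{Cao}, we condition on one file, and as in \cite[Theorem 4]{YMA}, we use demands in which several users request that file. The users cannot be symmetrized here, so we track each cache separately. Let
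\[
g_k=I(W_1;Z_k),\qquad \varphi_k=\frac{H(Z_k|W_1)}{N-1},\qquad e_k=R-1+g_k.
\]
Then $g_k+(N-1)\varphi_k\le M_k$, and $g_k\le\varphi_k$ by \eqref{eq:avg}. Hence, for $a,b\ge0$ with $(N-1)a\ge b$,
\begin{equation}\label{eq:ab}
ag_k+b\varphi_k=\frac{a+b}{N}\big(g_k+(N-1)\varphi_k\big)-\frac{(N-1)a-b}{N}(\varphi_k-g_k)\le(a+b)m_k.
\end{equation}
If $d_k=1$, then $(X_{\bm d},Z_k)$ determines $W_1$, so
\begin{equation}\label{eq:e}
0\le H(X_{\bm d}|Z_k,W_1)=H(X_{\bm d}|Z_k)-H(W_1|Z_k)\le e_k.
\end{equation}
In particular, $R\ge1-g_1\ge\ell_3$.

\begin{lemma}\label{lem:three}
For $j\in\{1,2\}$ and $k\in\{2,3\}$,
\begin{align}
R&\ge2-g_j-\varphi_1-\varphi_2,\label{eq:B}\\
3R&\ge5-2g_1-g_k-\varphi_1-\varphi_2-\varphi_3.\label{eq:C}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:B}, take $N-1$ signals in which user $j$ requests $W_1$ and user $3-j$ requests $W_2,\dots,W_N$ in turn. Together with $Z_1$ and $Z_2$, they determine $W_2,\dots,W_N$. Conditioning on $W_1$ and using \eqref{eq:e} gives $N-1\le(N-1)(\varphi_1+\varphi_2+e_j)$.

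For \eqref{eq:C}, let $\{k,l\}=\{2,3\}$. Let $Y$ consist of the $N-1$ signals in which users 1 and $k$ request $W_1$ and user $l$ requests $W_2,\dots,W_N$ in turn. Define $Y'$ in the same way with $k$ and $l$ exchanged. Then
\begin{align*}
(N-1)(\varphi_1+2e_1)+(N-1)(\varphi_k+e_k)
&\ge H(Y,Y',Z_1|W_1)+H(Y,Z_k|W_1)\\
&\ge H(Y|W_1)+H(Y,Y',Z_1,Z_k|W_1)\\
&\ge (N-1)(1-\varphi_l)+(N-1).
\end{align*}
The first step uses \eqref{eq:e}, and the second is submodularity. The third holds because each of $(Y,Z_l)$ and $(Y',Z_k)$ determines $W_2,\dots,W_N$. Divide by $N-1$ and substitute the values of $e_1$ and $e_k$.
\end{proof}

Put $\rho=\frac{N-2}{N-1}$, so that $(N-1)\rho\ge1$ and $(1-\rho)g_k+\varphi_k\le M_k/(N-1)$. Add \eqref{eq:B} for $j=1,2$ with weights $\rho,1-\rho$, and apply \eqref{eq:ab} to user 1. This gives the two-user bound of \cite{Cao},
\[
R\ge2-(1+\rho)m_1-\frac{M_2}{N-1}=\ell_2.
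\]
Adding \eqref{eq:C} for $k=2,3$ with weights $\rho,1-\rho$ gives
\begin{equation}\label{eq:Cstar}
3R\ge5-(2g_1+\varphi_1)-(\rho g_2+\varphi_2)-\frac{M_3}{N-1}.
\end{equation}
Applying \eqref{eq:ab} to users 1 and 2 yields
\[
3R\ge5-3m_1-(1+\rho)m_2-\frac{M_3}{N-1}=3\ell_4.
\]
Finally, add $N-3$ times \eqref{eq:B} with $j=1$ to \eqref{eq:Cstar}:
\begin{align*}
NR&\ge2N-1-\big((N-1)g_1+(N-2)\varphi_1\big)-\rho\big(g_2+(N-1)\varphi_2\big)-\frac{M_3}{N-1}\\
&\ge2N-1-(2N-3)m_1-\frac{(N-2)M_2+M_3}{N-1}=N\ell_5.
\end{align*}

It remains to treat $\ell_1$. For $K=3$ we have $R_K=\ell_1$, $w_0=\ell_1-\ell_2$, $\theta_1=6/N$ and $\theta_2=3/(N-1)\le1$. Thus \eqref{eq:Kbound} with $i=1$ gives
\[
R^*\ge\ell_1-\frac{(6-N)^+m_1}{N-1}.
\]
This proves \eqref{eq:main} if $N\ge6$ or $m_1=0$. If $\ell_1\le\ell_2$, the maximum is attained by one of $\ell_2,\dots,\ell_5$, so \eqref{eq:main} holds again.

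In the remaining case, $N\in\{4,5\}$, $m_1>0$ and $\ell_1>\ell_2$. Here $\ell_1$ is achievable, so it is at least as large as the four lower bounds, and it equals the maximum. Theorem \ref{thm:K}(b) with $i=1$ gives $R^*<\ell_1$, which completes \eqref{eq:gap}.

\section{Proof of Theorem \ref{thm:K}}\label{sec:K}
Let $\lambda_k=\theta_k-\theta_{k+1}$, so that $R_K=K-\sum_k\lambda_kM_k$. Since $N\ge K+1$,
\[
\frac{\theta_{k+1}}{\theta_k}=\frac{K-k}{K-k+2}\cdot\frac{N-k+1}{N-k}<1,
\]
and hence $\lambda_k>0$. Also $(N-k+1)\theta_k-(N-k)\theta_{k+1}=K-k+1$, that is,
\begin{equation}\label{eq:lam}
(N-k)\lambda_k=K-k+1-\theta_k.
\end{equation}

\subsection{Achievability of $R_K$}\label{sec:layers}
We recall the scheme of \cite{IZY} as a mixture of layers. In layer $k\in[K]$, each file is split into $K-k+1$ equal parts, one for each user $u\ge k$. Such a user stores $\sigma_{k-1}$ of its parts, which takes memory $\mu_k=\frac{N-k+1}{K-k+1}$. The users below $k$ store nothing.

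The server first sends $k-1$ distinct files that include those requested by the users below $k$. Every other user then knows its part of every file. For each pair of these users, the server sends the sum of the two parts that they need from each other. The load is $k-1+\frac{K-k}2=K-\theta_k\mu_k$.

Layer $0$ has no caches and load $K$. Giving weight $w_k$ to layer $k$, for $0\le k\le K$, achieves $R_K$.

\subsection{Converse}\label{sec:convK}
Order the users in any way, and let $\mathcal S_k$ be the set of the first $k$. Let $X$ be the signal for the demand in which the $k$-th user in this order requests $W_k$. Then
\[
H(X|Z_{\mathcal S_{k-1}},W^{k-1})\ge H(X|Z_{\mathcal S_k},W^{k-1})=H(W_k|Z_{\mathcal S_k},W^{k-1})+H(X|Z_{\mathcal S_k},W^k).
\]
Summing over $k$ gives the bound of \cite[Lemma 2]{YMA} (see also \cite{WBW}):
\begin{equation}\label{eq:chain}
K-R\le\sum_{k=1}^KI(W_k;Z_{\mathcal S_k}|W^{k-1}).
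\end{equation}
We average \eqref{eq:chain} over a few orders, with weights chosen so that all intermediate terms cancel.

Define $\gamma_k=H(Z^{k-1}|W^{k-1})/(N-k+1)$ for $i\le k\le K+1$. Note that $\gamma_i=0$, because $M_{i-1}=0$. For $i\le k\le u\le K$, let
\[
a_{k,u}=I(W_k;Z^{k-1},Z_u|W^{k-1})-\gamma_k,\qquad
b_{k,u}=H(Z_u|Z^{k-1},W^{k-1}),\qquad
\beta_u=\gamma_{u+1}-\gamma_u.
\]
By \eqref{eq:avg}, $I(W_k;Z^{k-1}|W^{k-1})\le\gamma_k$. For $k<u$, it follows that
\[
a_{k,u}\le I(W_k;Z_u|Z^{k-1},W^{k-1})\le b_{k,u}-b_{k+1,u}.
\]
Summing over $k$ and using $b_{i,u}\le M_u$, we obtain
\begin{equation}\label{eq:tele}
\sum_{k=i}^{u-1}a_{k,u}+b_{u,u}\le M_u.
\end{equation}

Next, the chain rule gives two expressions for the same entropy:
\[
H(Z^u|W^{u-1})=(N-u+1)\gamma_u+b_{u,u}=\gamma_u+a_{u,u}+(N-u)\gamma_{u+1}.
\]
Also, \eqref{eq:avg} applied to $Z^u$ gives $a_{u,u}\le b_{u,u}/(N-u+1)$. Therefore
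\begin{equation}\label{eq:beta}
b_{u,u}=a_{u,u}+(N-u)\beta_u,\qquad a_{u,u}\le\beta_u.
\end{equation}

For $u\ge i$, start from the order $1,\dots,K$ and move user $u$ forward to position $i$. Then $\mathcal S_k=[k-1]\cup\{u\}$ for $i\le k\le u$, and $\mathcal S_k=[k]$ otherwise. The terms of \eqref{eq:chain} with $k<i$ vanish, so
\[
K-R\le\sum_{k=i}^K\gamma_k+\sum_{k=i}^{u-1}a_{k,u}+\sum_{k=u}^Ka_{k,k}.
\]
Give this inequality weight $\lambda_u$ for $u>i$, and weight $1-\theta_{i+1}\ge0$ for $u=i$. The weights sum to one, and those with $u\le k$ sum to $1-\theta_{k+1}$. Since $\sum_{k=i}^K\gamma_k=\sum_{u=i}^K(K-u)\beta_u$, we get
\begin{align*}
K-R&\le\sum_{u=i}^K\Big[\lambda_u\sum_{k=i}^{u-1}a_{k,u}+(1-\theta_{u+1})a_{u,u}+(K-u)\beta_u\Big]\\
&=\sum_{u=i}^K\Big[\lambda_u\Big(\sum_{k=i}^{u-1}a_{k,u}+b_{u,u}\Big)+(\theta_u-1)(\beta_u-a_{u,u})\Big]\\
&\le\sum_{u=i}^K\lambda_uM_u+(\theta_i-1)^+(\beta_i-a_{i,i}).
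\end{align*}
The equality uses \eqref{eq:lam} and \eqref{eq:beta}. The last step uses \eqref{eq:tele}, \eqref{eq:beta} and $\theta_u\le1$ for $u>i$.

Since $\gamma_i=0$, we have $a_{i,i}\ge0$ and $\beta_i\le M_i/(N-i)$. This proves \eqref{eq:Kbound}. Part (a) follows, because $\theta_i\le1$ implies $\theta_{i+1}\le1$.

\subsection{A Better Scheme When $\theta_i>1$}
Put $\kappa=K-i+1$ and $T=\kappa(\kappa+1)/2$. The assumption $\theta_i>1$ means $T>N-i+1$. Hence $\kappa\ge3$ and
\begin{equation}\label{eq:ratio}
\frac{T-1}{N-i}>\frac{T}{N-i+1}=\theta_i.
\end{equation}
We construct a scheme in which the users below $i$ store nothing, the other $\kappa$ users have memory $\mu$, and the load is $K-\Delta$ with $\Delta>\theta_i\mu$.

This suffices for part (b). Indeed, $w_0$ and $w_i$ are positive. For small $\epsilon>0$, give the new scheme weight $\epsilon$, and subtract $\epsilon\mu/\mu_i$ from $w_i$ and $\epsilon(1-\mu/\mu_i)$ from $w_0$. The cache sizes stay the same, and the load drops by $\epsilon(\Delta-\theta_i\mu)$. The last sentence of the theorem then follows from the case $i=1$.

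We call the users $i,\dots,K$ \emph{active} and renumber them $1,\dots,\kappa$.

\subsubsection{A combinatorial construction}
We use the sphere argument of Behrend \cite{Behrend}, which also underlies the graphs of Ruzsa and Szemer\'edi \cite{RS}. Let $L$ be a large power of two. Let $\Omega$ be the set of symmetric $\kappa\times\kappa$ matrices with entries in $\{0,\dots,L-1\}$ whose $(1,1)$ entry is zero. Put
\[
D=|\Omega|=L^{T-1},\qquad q=(2L)^D,\qquad Q=2q.
\]
We take $L$ large enough that $Q\ge\max\{N,\kappa^2\}$.

Let $\mathcal C$ be the set of the $D!$ orderings of $\Omega$. For $c\in\mathcal C$, let $c_{jl}\in\mathbb Z^D$ list the $(j,l)$ entries in the order $c$. Define
\[
r_j(c)=(c_{jl}-c_{jj})_{l\ne j},\qquad \mathcal A_j=r_j(\mathcal C).
\]
Each of the $\kappa-1$ components of $r_j$ takes at most $q$ values. Since $c_{11}=0$ and $c_{jl}=c_{lj}$, the tuple $(r_1(c),\dots,r_\kappa(c))$ determines $c$. Permutations of the $D$ coordinates act transitively on $\mathcal C$ and commute with each $r_j$. In particular, inner products of fixed linear combinations of the $c_{jl}$ do not depend on $c$.

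Fix $k\in[\kappa]$. We say that $\alpha\in\mathcal A_k$ \emph{marks} $\alpha'\in\mathcal A_j$ if $\alpha=r_k(c')$ and $\alpha'=r_j(c')$ for some $c'\in\mathcal C$. For $j=k$, this means $\alpha=\alpha'$.

\begin{lemma}\label{lem:mark}
Let $c\in\mathcal C$, and let $\mathcal S\subseteq[\kappa]\setminus\{k\}$ have size $s\ge1$. At most $q^{\kappa-s}$ elements $\alpha\in\mathcal A_k$ mark $r_j(c)$ for all $j\in\mathcal S$.
\end{lemma}
\begin{proof}
Take such an $\alpha=(\alpha_j)_{j\ne k}$. For distinct $j,l\in\mathcal S$, put
\[
\bm u=c_{kj}-c_{kl},\qquad \bm v=c_{jl}-c_{jk},\qquad \bm w=c_{lk}-c_{lj},\qquad \bm u'=\alpha_j-\alpha_l.
\]
The vectors $\bm u,\bm v,\bm w$ sum to zero and are functions of $r_k(c),r_j(c),r_l(c)$, respectively. As $\alpha$ marks $r_j(c)$, the pair $(\bm u',\bm v)$ arises in the same way from some $c'\in\mathcal C$. Hence $\|\bm u'\|=\|\bm u\|$ and $\langle\bm u',\bm v\rangle=\langle\bm u,\bm v\rangle$. Likewise, $\langle\bm u',\bm w\rangle=\langle\bm u,\bm w\rangle$.

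Adding the last two identities gives $\langle\bm u',\bm u\rangle=\|\bm u\|^2$, so $\bm u'=\bm u$. Thus one component of $\alpha$ indexed by $\mathcal S$ determines the other $s-1$. At most $\kappa-s$ components remain free.
\end{proof}

Call a vector \emph{constant} if all its entries are equal.

\begin{lemma}\label{lem:label}
For each $k\in[\kappa]$, there is a random tuple $f$ of functions $f_j:\mathcal A_j\to\mathbb F_Q$, $j\in[\kappa]$, such that the vectors $f(c)=(f_j(r_j(c)))_{j\in[\kappa]}$ satisfy the following.
\begin{itemize}
\item[(i)] For every $c\in\mathcal C$, $f(c)$ is uniform on $\mathbb F_Q^\kappa$.
\item[(ii)] For every realization of $f$, all $c$ with $f(c)$ constant have the same value of $r_k(c)$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $\alpha$ uniformly from $\mathcal A_k$. Independently, draw distinct elements $\xi_0,\dots,\xi_\kappa$ uniformly from $\mathbb F_Q$. Let $\tilde f_j$ equal $\xi_0$ on the elements marked by $\alpha$, and $\xi_j$ on the others.

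If $\alpha$ marks $r_k(c)$, then $\alpha=r_k(c)$ and it marks every $r_j(c)$. Hence $\tilde f(c)$ is constant exactly when $\alpha=r_k(c)$, and $\tilde f$ satisfies (ii). By transitivity, the law $p$ of $\tilde f(c)$ does not depend on $c$. For constant $\bm y$, we have $p(\bm y)=1/(|\mathcal A_k|Q)$.

Let $\bm y$ be nonconstant with $p(\bm y)>0$, and let $s\le\kappa-1$ be the largest multiplicity of a value in $\bm y$. Only $\xi_0$ can repeat, so $\bm y$ has $\kappa-s+1$ distinct values. We claim that
\[
p(\bm y)\le\frac{q^{\kappa-s}}{|\mathcal A_k|}\cdot\frac{1}{Q(Q-1)\cdots(Q-\kappa+s)}\le\frac{2q^{\kappa-s}}{|\mathcal A_k|Q^{\kappa-s+1}}\le\frac1{|\mathcal A_k|Q}.
\]
For $s\ge2$, the repeated positions are the marked ones and do not include $k$, so the first inequality follows from Lemma \ref{lem:mark}. For $s=1$, it follows from $|\mathcal A_k|\le q^{\kappa-1}$. The other two use $Q\ge\kappa^2$ and $Q=2q$.

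Put $\delta=|\mathcal A_k|/Q^{\kappa-1}<1$. Then $\delta p(\bm y)\le Q^{-\kappa}$, with equality for constant $\bm y$. Let $f=\tilde f$ with probability $\delta$. For each nonconstant $\bm y$, let $f_j\equiv y_j$ for all $j$ with probability $Q^{-\kappa}-\delta p(\bm y)$. These probabilities sum to one and give (i). The added tuples never make $f(c)$ constant, so (ii) still holds.
\end{proof}

Put $J=Q^{N-i}D^2$. A \emph{letter} is an element of $\mathcal W=\mathbb F_Q^{\kappa-1}\times\mathbb F_Q^{[\kappa]\times[J]}$. It has a header and entries indexed by pairs $(k,t)$, and its length is $B=\log|\mathcal W|$ bits. Fix injections $\iota_j:\mathcal A_j\to\mathbb F_Q^{\kappa-1}$.

Let $U$ consist of the following independent variables: a tuple $f^{k,t}$ from Lemma \ref{lem:label} with index $k$ for each $(k,t)$, and uniform pads $\omega_1,\dots,\omega_\kappa\in\mathbb F_Q^{\kappa-1}$. Let $C$ be uniform on $\mathcal C$ and independent of $U$. Define the letters
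\[
V_j=\Big(\iota_j(r_j(C))+\omega_j,\ \big(f^{k,t}_j(r_j(C))\big)_{k,t}\Big),\qquad j\in[\kappa].
\]
By (i), $V=(V_1,\dots,V_\kappa)$ is uniform on $\mathcal W^\kappa$. Given $U$, the variables $V$ and $C$ determine each other. Therefore
\begin{equation}\label{eq:IUV}
I(U;V)=\kappa B-\log D!.
\end{equation}
Property (ii) gives the following decoding rule.
\begin{itemize}
\item[$(\ast)$] If $\Pr(U=u,V=v)>0$ and the $(k,t)$ entries of $v_1,\dots,v_\kappa$ are equal, then $(u,k,t)$ determines $v_k$.
\end{itemize}
Indeed, $f^{k,t}$ then determines $r_k(C)$, and $V_k$ is a function of $U$ and $r_k(C)$.

\subsubsection{Placement Phase}
View each file as a sequence of $\tau$ letters, with $\tau\to\infty$ for fixed $L$. Let $\mathcal M$ be an $(N,i)$ Reed--Solomon code over $\mathbb F_Q$. At each letter position, active user $k$ records the least $t\in[J]$ for which the $(k,t)$ entries of the $N$ files form a codeword of $\mathcal M$. If there is no such $t$, it records all $N$ letters.

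Each $t$ qualifies independently with probability $Q^{-(N-i)}$, so the second case has probability at most $e^{-D^2}$. The entropy of a record is thus at most
\[
\eta=1+\log J+e^{-D^2}NB.
\]
The records are independent and identically distributed. By lossless source coding, any memory $\mu>\eta/B$ holds them with vanishing error probability.

\subsubsection{Delivery Phase}
If two users request the same file, the server sends all requested files, at load at most $K-1$. Otherwise, it first sends the $i-1$ files requested by the inactive users.

Fix a letter position and a pair $(k,t)$. The codewords of $\mathcal M$ that agree with the $i-1$ transmitted entries form a line $\{\bm b+\xi\bm e:\xi\in\mathbb F_Q\}$. All parties choose $\bm b$ and $\bm e$ by a fixed rule. By the MDS property, $e_n\ne0$ for every file $n$ that has not been sent. In each file $n$ requested by an active user, replace the entry $\chi$ by $(\chi-b_n)/e_n$. Do this at all letter positions and for all $(k,t)$.

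Every user can invert this change. The $\kappa$ transformed files form an independent sequence $V(1),\dots,V(\tau)$, uniform on $\mathcal W^\kappa$. Whenever user $k$ has recorded $t$, their $(k,t)$ entries at that position are equal.

We now apply the covering lemma \cite[Lemma 3.3]{EK}. For every $\epsilon>0$, it provides a list of at most $2^{\tau(I(U;V)+\epsilon)}$ sequences with the following property. With probability tending to one, some sequence $u(1),\dots,u(\tau)$ in the list is jointly typical with $V(1),\dots,V(\tau)$. In particular, every pair $(u(h),V(h))$ then lies in the support of $(U,V)$. The server sends the index of such a sequence.

\subsubsection{Achievability}
At each position, an active user either has recorded its letter or recovers it by $(\ast)$. By \eqref{eq:IUV}, the load is at most $K-\Delta$ for any $\Delta<\min\{1,(\log D!)/B\}$.

As $L\to\infty$, we have $B=2^{O(D\log L)}$ and $\log L\le\log D$, so $e^{-D^2}NB\to0$. Therefore
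\[
\eta=(N-i)D\log L+O(D),\qquad \log D!=(T-1)D\log L-O(D).
\]
Also $(\log D!)/B\to0$, since $B\ge D^2$. Thus $\Delta/\mu$ can be made arbitrarily close to $(T-1)/(N-i)$. By \eqref{eq:ratio}, $\Delta>\theta_i\mu$ is attainable, which proves part (b).

\section{Proof of Theorem \ref{thm:four}}\label{sec:four}
We extend the three-file scheme of G\'omez-Vilardeb\'o \cite{GV}, with parameter $g=2$, to four files. The extension uses the symmetric-matrix structure of product-matrix codes \cite{RSK}.

\subsection{Placement Phase}
Choose pairwise linearly independent vectors $v_1,\dots,v_4\in\mathbb F_4^2$. File $n$ consists of three vectors $W_{n,1},W_{n,2},W_{n,3}\in\mathbb F_4^2$, that is, six symbols. Put $s_k(n,l)=W_{n,k}^{\mathsf T}v_l$. Any two of the symbols $s_k(n,\cdot)$ determine $W_{n,k}$.

User $k$ stores a basis of the span of the linear forms $s_k(n,l)+s_k(l,n)$, $n\ne l$. These forms involve eight variables. They all vanish when $W_{n,k}=Sv_n$ for every $n$, where $S$ is any symmetric $2\times2$ matrix. Such choices form a three-dimensional subspace, so the span has dimension at most five. Hence memory $5/6$ suffices.

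\subsection{Delivery Phase}
The construction treats all users alike and all files alike, so there are three cases.

\subsubsection{$\bm d=(1,2,3)$} The server sends the six symbols $s_k(j,k)$ with $j,k\in[3]$ and $j\ne k$. User $k$ obtains $s_k(k,j)$ for both $j\ne k$, and hence $W_{k,k}$.

With indices modulo 3, let $p_k=s_k(k+1,k+2)$ and $q_k=s_k(k+2,k+1)$. User $k$ knows $p_k+q_k$ and still needs $p_{k+2}$ and $q_{k+1}$. The server sends
\[
q_1+p_2,\qquad q_2+p_3,\qquad q_3+p_1,\qquad p_1+p_2+p_3.
\]
User $k$ finds $p_k+p_{k+1}$, then $p_{k+2}$, and then $q_{k+1}$.

\subsubsection{$\bm d=(1,1,2)$} The server sends $s_k(1,3)$ and $s_k(2,3)$ for $k\in[3]$, together with
\[
s_1(2,1),\qquad s_2(2,1),\qquad s_3(1,2),\qquad s_1(1,2)+s_2(1,2).
\]
Users 1 and 2 recover every $s_k(1,2)$, and user 3 recovers every $s_k(2,1)$.

\subsubsection{$\bm d=(1,1,1)$} The server sends the file.

\subsection{Achievability}
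At most ten symbols are sent, so the load is $5/3$. The mixture $\frac58P_1+\frac38P_0$ has the same cache sizes and load $7/4$. When $\ell_1\ge\ell_2$, the mixture for $\ell_1$ in Section \ref{sec:ach3} gives $P_1$ and $P_0$ the weights $3m_1$ and $\ell_1-\ell_2$. We may therefore move a total weight of
\[
\min\Big\{\frac{24m_1}{5},\ \frac{8(\ell_1-\ell_2)}{3}\Big\}
\]
to the new scheme. Each unit of weight saves $1/12$, which proves the theorem.

\section{Numerical Results}
The table below compares three quantities for $K=3$ and $N=6$: the optimal load under uncoded placement \cite[Theorem 4]{IZYopt}, the formula of \cite{IZY} as read in Remark \ref{rem:corr}, and $R^*$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
$(m_1,m_2,m_3)$ & Uncoded & Formula of \cite{IZY} & $R^*$\\ \hline
$(0.1,0.2,0.3)$ & $2.0000$ & $1.8900$ & $1.8900$\\
$(1/2,1/2,3/4)$ & $0.5833$ & $0.5833$ & $0.5667$\\
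$(1/4,1/2,1/2)$ & $1.0000$ & $0.9500$ & $0.9583$\\
$(1/3,1/2,1/2)$ & $0.8333$ & $0.8222$ & $0.8333$
\end{tabular}
\end{center}
In the first row, the earlier formula is optimal, and in the second it is too large. In the last two rows it is not achievable. The last row also shows that unequal caches do not always make coded placement useful.

For $N=4$ and $M_1=M_2=M_3=5/6$, Theorems \ref{thm:three} and \ref{thm:four} give $29/18\le R^*\le30/18$. Both uncoded placement and the scheme of \cite{IZY} have load $7/4$ at this point.

\section{Conclusion}
We have found the optimal worst-case load of the three-user system for all cache sizes when $N\ge6$. It is attained by memory sharing among nine linear schemes. The same formula is exact for $N\in\{4,5\}$, except when $m_1>0$ and $\ell_1>\ell_2$. In that case the optimal load is strictly smaller than the formula, and its exact value remains open. For $K$ users and $N>K$, the scheme of \cite{IZY} is optimal on its entire small-memory region exactly when $N\ge K(K+1)/2$.

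\end{document}
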